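# Approximate sampling of the quasi-stationary distribution of multitype Galton–Watson processes in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that samples the quasi-stationary distribution of any subcritical, positive regular, multitype Galton–Watson process with finitely supported rational offspring distributions. With probability at least $1-\varepsilon$, every coordinate of the sample is correct within a factor $1+\varepsilon$. The running time is polynomial in $1/\varepsilon$ and in the number of bits that describe the process, for any number of types and any distance from criticality. The algorithm also returns a sparse approximation of the generating function. It combines repeated squaring of the offspring distribution with a random compression whose error is not amplified by iteration. The same technique samples the $n$th generation of a critical or subcritical process, in the same approximate sense, at a cost polynomial in $\log n$.

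## 1. Introduction

A population that is certain to die out may persist for a very long time, and what one observes meanwhile is its quasi-stationary distribution. For a subcritical Galton–Watson (GW) process with $d$ types, this distribution $g$, the *Yaglom limit*, has a generating function $G$ that solves
$$G(\mathbf 0)=0,\qquad G(P(x))=\rho\,G(x)+1-\rho,\qquad x\in[0,1]^d. \tag{1.1}$$
Here $P$ is the offspring generating function and $\rho<1$ is the Perron–Frobenius eigenvalue of the mean matrix.

Hautphenne and Massei [11] solve (1.1) by discretizing a Cauchy integral and compressing the resulting matrix to low rank. Their method is very accurate in one- and two-type examples, but they identify two obstacles. The discretization must be refined as $\rho$ approaches $1$, and its size grows exponentially with $d$.

Simulation, for instance with a Fleming–Viot system [2], needs no grid. However, it follows the process through time, and equilibrium may take $1/(1-\rho)$ generations to appear. This number can be exponential in the length of the input. The accelerated simulation methods of [17, 18] reduce the dependence on the population size, but their cost bounds remain linear in the horizon. The recent methods of [13] for transient multitype distributions rest on saddle-point and small-mutation asymptotics. The closest complexity result is due to Etessami, Stewart and Yannakakis [7], who compute the extinction probabilities in polynomial time. These form a fixed point of $P$, and they all equal $1$ in the subcritical case.

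In this paper we remove both obstacles. We say that two distributions on $\mathbb N^d$ are *$\varepsilon$-close* if they admit a coupling $(Y,Y')$ such that
$$\mathbb P\big((1+\varepsilon)^{-1}Y_j\le Y_j'\le(1+\varepsilon)Y_j\ \text{ for all } j\big)\ge1-\varepsilon .$$
On this event, all counts smaller than $1/\varepsilon$ agree exactly.

**Theorem 1.1.** *There is a randomized algorithm with the following properties. Its input is $\varepsilon\in(0,1)$ and a subcritical, positive regular GW process with finitely supported rational offspring distributions, described by $\sigma$ bits. It runs in time polynomial in $\sigma$ and $1/\varepsilon$. It lists the atoms and weights of a distribution $\widehat g$, with generating function $\widehat G$, such that:*

*(i) the law of a draw from $\widehat g$, averaged over the random choices of the algorithm, is $\varepsilon$-close to $g$;*

*(ii) with probability at least $1-\varepsilon$, we have $|\widehat G(x)-G(x)|\le\varepsilon\,(1-G(x))$ for all $x\in[0,1]^d$.*

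The number of types is part of the input. No quantitative mixing assumption is made, so the mean matrix may be exponentially close to a critical, reducible or periodic one. The guarantee in (i) is weaker than closeness in total variation, and it gives no relative accuracy for an individual coefficient of $G$.

Our approach is to compute the iterates $P_n$ of $P$ through
$$\widehat P_{2n}=\text{Compress}\big(\widehat P_n\circ\widehat P_n\big),$$
keeping polynomially many atoms. The difficulty is that a compressed distribution is then used by exponentially many individuals. We identify a short list of statistics whose exact conservation prevents the error from growing, however often the distribution is used. The compression removes atoms by coin tosses that conserve these statistics.

Several ingredients come from other areas. Alternating squaring with sparsification is a technique for graph Laplacians and Markov chains [15, 1]. Removing atoms under linear constraints is known as recombination [12], and unbiased versions appear in [6, 9]. Lemma 2.3 uses bases of maximal volume, as in [4]. Complex neighborhoods that are invariant under tree recursions are used in [16]. Our use of Markov's inequality follows the polynomial method [14], and our test functions resemble probabilistic counting [8]. The new point is the stability estimate of Section 2, which lets these tools act on nonlinear maps and on whole distributions.

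The paper is organized as follows. Section 1.1 recalls some background. In Section 2 we study how a composition of generating functions reacts to a perturbation. In Section 3 we describe and analyze the algorithm, and we prove Theorem 1.1. Section 4 treats transient distributions and continuous time. Three technical proofs are collected in an appendix.

Throughout, $x^y:=\prod_jx_j^{y_j}$ and $|y|:=\sum_jy_j$, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. Products and inequalities between vectors are componentwise, and $v\cdot u$ is the scalar product. We identify a distribution $p=(p_y)$ with its probability generating function (pgf) $p(x)=\sum_yp_yx^y$. We write $p^+$ for $p$ conditioned to be nonzero. If $p$ is concentrated at $\mathbf 0$, we let $p^+$ be the point mass at $(1,0,\dots,0)$.

### 1.1. Background

In a $d$-type GW process $\{Z_n\}$, each individual of type $i$ is replaced, independently, by a litter with pgf $P_i$. We set $P=(P_1,\dots,P_d)$. If successive generations use the pgfs $P,P',\dots$, then the descendants of one individual have pgf $P\circ P'\circ\cdots$. The *mean matrix* is $M=(\partial_jP_i(\mathbf 1))_{i,j}$, and $\rho$ is its spectral radius. The process is *positive regular* if some power of $M$ is entrywise positive, and *subcritical* if $\rho<1$.

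We say that $P$ is *explicit* if each $P_i$ is given by a finite list of atoms and rational weights, all written in binary. Running times count bit operations.

**Theorem 1.2** (see [10, Chapter II], [3, Chapter V]). *Let the process be positive regular and subcritical, with finite second moments. For every fixed $Z_0\ne\mathbf 0$, the law of $Z_n$ given $Z_n\neq\mathbf 0$ converges to a probability distribution $g$. This distribution does not depend on $Z_0$, and its pgf satisfies (1.1).*

## 2. Stability of compositions

Let $f$ be a pgf in $k$ variables and let $u\in[0,1]^k$. Draw a litter from $f$, and mark each child of type $j$ independently with probability $u_j$. The vector of marked children has pgf
$$f(\mathbf 1-u+u\xi)=\sum_\alpha c_\alpha\xi^\alpha .$$
We denote by
$$b_f(u):=\sum_{|\alpha|\ge2}c_\alpha$$
the probability of at least two marks. It measures the nonlinearity of $f$ at scale $u$, and it is the right yardstick for errors.

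### 2.1. Circuits of generating functions

A *circuit* is a finite acyclic network with inputs $x_1,\dots,x_d$, in which each gate applies a polynomial pgf to a list of earlier values. Its output $\Phi(x)$ is again a pgf. Products and convex combinations are examples of gates.

**Lemma 2.1.** *Replace each gate $f$ of a circuit with a complex polynomial $\tilde f$ such that*
$$\big|(\tilde f-f)(\mathbf 1-u+u\xi)\big|\le\tfrac14\,b_f(u)\qquad\text{for all }u\in[0,1]^k\text{ and all }\xi\in\mathbb C^k\text{ with }\|\xi\|\le\tfrac12 .$$
*Then the new output satisfies $|\tilde\Phi(x)-\Phi(x)|\le\frac12(1-\Phi(x))$ for all $x\in[0,1]^d$.*

*Proof.* We prove the inequality at every node by induction. It is trivial at the inputs. Suppose that it holds for the arguments of a gate $f$. If their original values are $\mathbf 1-u$, then their new values are $\mathbf 1-u+u\xi$ with $\|\xi\|\le\frac12$. Since $c_{\mathbf 0}=f(\mathbf 1-u)$,
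$$|f(\mathbf 1-u+u\xi)-f(\mathbf 1-u)|\le\tfrac12\sum_{|\alpha|=1}c_\alpha+\tfrac14b_f(u)=\tfrac12\big(1-f(\mathbf 1-u)\big)-\tfrac14b_f(u).$$
The last term absorbs the difference between $\tilde f$ and $f$. ∎

The size of the circuit does not appear in this estimate.

### 2.2. Balanced directions

We now construct perturbations to which Lemma 2.1 applies. Fix an integer $L\ge1$ and let $B_L:=\{0,\dots,2^L-1\}^d$. Let $\lambda(a)$ be the number of binary digits of $a$, with $\lambda(0)=0$. For $y\in B_L$, let $\chi(y)$ be the vector with entries
$$\mathbb 1\{\lambda(y_j)=l,\ \lambda(y_k)=l'\}\quad\text{and}\quad y_j\,\mathbb 1\{\lambda(y_j)=l\},\qquad 1\le j,k\le d,\quad 0\le l,l'\le L .$$
Its length is $r:=d^2(L+1)^2+d(L+1)$.

**Definition 2.2.** Let $p$ be a distribution on $B_L$, let $S:=\{y\ne\mathbf 0:p_y>0\}$, and let $\kappa\in(0,1]$. A vector $\delta\in\mathbb R^S$ is a *$\kappa$-direction* for $p$ if, for some $w\in S$,
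$$\delta_w=p_w,\qquad|\delta_y|\le\kappa\,p_y\quad(y\ne w),\qquad\sum_{y\in S}\delta_y\,\chi(y)=\mathbf 0. \tag{2.1}$$

The last condition implies $\sum\delta_y=0$ and $\sum\delta_y\,y=\mathbf 0$. Hence, for $t\in[-1,1/\kappa]$, the vector $p+t\delta$ is a distribution with the same mean as $p$. At $t=-1$ the atom $w$ disappears.

**Lemma 2.3.** *If $s:=|S|\ge2r$, then $p$ has a $(2r/s)$-direction. For rational $p$, one can be found in polynomial time.*

*Proof.* Among the vectors $p_y\chi(y)$, $y\in S$, choose a basis of their span with maximal volume. By Cramer's rule, each of the other vectors is a combination of this basis with coefficients in $[-1,1]$. Remove the basis and repeat, for $q:=\lfloor(s-1)/r\rfloor\ge s/(2r)$ rounds in total.

At least one vector $p_w\chi(w)$ is left, and it has $q$ such representations on disjoint sets. Their average has coefficients of modulus at most $1/q$, which gives (2.1). To find a direction, we solve the linear feasibility problem (2.1) for each $w$. ∎

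Write $\delta(x):=\sum_y\delta_yx^y$. The next lemma is proved in the appendix.

**Lemma 2.4.** *If $\delta$ is a $\kappa$-direction for $p$, then*
$$|\delta(\mathbf 1-u+u\xi)|\le200\,d^3\kappa\;b_p(u)\qquad\text{for all }u\in[0,1]^d,\ \|\xi\|\le\tfrac12 .$$

Lemmas 2.1 and 2.4 immediately give the main estimate of this section.

**Proposition 2.5.** *Let $\delta$ be a $\kappa$-direction for $p$, and let $T:=1/(800d^3\kappa)$. In any circuit, replace any set of gates equal to $p$ with $p+t\delta$, and call the output $\Phi_t$. Then $\Phi_t(x)$ is a polynomial in $t$, $\Phi_t$ is a pgf for $t\in[-1,T]$, and*
$$|\Phi_t(x)-\Phi_0(x)|\le\tfrac12\big(1-\Phi_0(x)\big)\qquad\text{for all }x\in[0,1]^d\text{ and all complex }t\text{ with }|t|\le T. \tag{2.2}$$

### 2.3. The effect of a random sign

Fix $x^{(1)},\dots,x^{(H)}\in[0,1]^d$. Given a population $z$, draw $H$ independent bits, the $h$th being $1$ with probability $(x^{(h)})^z$. A *test of order $H$* is a function $\phi(z)$ equal to the probability that this string of bits lies in a given subset of $\{0,1\}^H$.

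For a distribution $\mu$ and a fixed $\omega>0$, we define
$$\ell_x(\mu):=\log\big(1-\mu(x)+\omega\big),\qquad\psi_\phi(\mu):=\frac{\sum_{z\ne\mathbf 0}\mu_z\,\phi(z)}{1-\mu(\mathbf 0)+\omega}\in[0,1].$$
Thus $\psi_\phi(\mu)$ is a regularized version of the mean of $\phi$ under $\mu^+$. Choosing $t=\pm1$ by a fair coin biases these functionals only to second order. The proof is in the appendix.

**Lemma 2.6.** *In the setting of Proposition 2.5, assume $T\ge4$. For every $x\in[0,1]^d$ and every test $\phi$ of order $H$,*
$$|\ell_x(\Phi_{\pm1})-\ell_x(\Phi_0)|\le\frac1T,\qquad\Big|\frac{\ell_x(\Phi_1)+\ell_x(\Phi_{-1})}2-\ell_x(\Phi_0)\Big|\le\frac1{T^2},$$
$$\Big|\frac{\psi_\phi(\Phi_1)+\psi_\phi(\Phi_{-1})}2-\psi_\phi(\Phi_0)\Big|\le\frac{32\,(2H+3)^4}{T^2}.$$

By Lemma 2.3, we can take $T$ proportional to the number $s$ of atoms. The bias of one toss is then of order $s^{-2}$, which is summable in $s$.

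## 3. Methods for computing long compositions

We first explain why the obvious compression fails. We then present the algorithm for general compositions, and apply it to the Yaglom limit.

### 3.1. The resampling approach

The simplest way to reduce the support of a distribution is to replace it with the empirical law of $m$ samples.

**Example 3.1.** Let $P(x)=(1+x^2)/2$. The probability of surviving $n$ generations is asymptotic to $2/n$. If $m$ is odd, the empirical mean differs from $1$ by at least $1/m$. For the resampled process, the survival probability is therefore either at most $e^{-n/m}$ or at least $1/m$. A correct order of magnitude requires $m$ to be at least of order $n/\log n$.

### 3.2. A new algorithm

**Definition 3.2.** A *composition scheme* is a list $P^{[1]},\dots,P^{[N]}$ of $d$-type offspring pgfs. Each $P^{[k]}$ is either explicit or specified as $P^{[k']}\circ P^{[k'']}$ with $k',k''<k$. The *size* $\sigma$ of the scheme is the number of bits in this description, and its *law* is $\nu:=P^{[N]}_1$.

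A scheme of length $O(\log n)$ describes $n$ generations of a GW process.

**Theorem 3.3.** *Consider a scheme of size $\sigma$, a given bound $\Lambda\ge1$ on the norms of the mean matrices of all the $P^{[k]}$, and $\varepsilon,\zeta\in(0,1)$. With suitable parameters, Algorithm 2 runs in time polynomial in $\sigma$, $\log\Lambda$, $\log(1/\zeta)$ and $1/\varepsilon$. Its output $\widehat\nu$ has the following properties:*

*(i) if $1-\nu(\mathbf 0)\ge\zeta$, then the law of a draw from $\widehat\nu^+$, averaged over the random choices of the algorithm, is $\varepsilon$-close to $\nu^+$;*

*(ii) with probability at least $1-\varepsilon$, we have $|\widehat\nu(x)-\nu(x)|\le\varepsilon\,(1-\nu(x)+\zeta)$ for all $x\in[0,1]^d$;*

*(iii) the mean vector of $\widehat\nu$ is at most that of $\nu$.*

The parameters are the integer $L$ and an integer $m\ge6400\,d^3r$. An auxiliary procedure, Prune, controls the number of digits. It moves to $\mathbf 0$ all mass outside $B_L$. It then rounds the weights of the nonzero atoms down to multiples of $2^{-(d+2)L}$, and moves the difference to $\mathbf 0$.

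**Algorithm 1.** Compress$(p,\bar s)$

1. Set $p\leftarrow\text{Prune}(p)$.
2. While $p$ has $s>\bar s$ nonzero atoms:
   - find a $(2r/s)$-direction $\delta$ for $p$;
   - toss a fair coin $t\in\{-1,1\}$ and set $p\leftarrow\text{Prune}(p+t\delta)$;
   - if the last $L$ tosses were all $+1$, abort the whole computation.
3. Return $p$.

**Algorithm 2.** Compressed composition

1. For $k=1,\dots,N$, perform stage $k$.
   - If $P^{[k]}$ is explicit, set $\widehat P_i^{[k]}\leftarrow\text{Compress}(P_i^{[k]},m)$ for each $i$.
   - If $P^{[k]}=P^{[k']}\circ P^{[k'']}$, proceed as follows.
     - (a) For each $j$, set $Q_{j,0}\leftarrow\widehat P_j^{[k'']}$, and then $Q_{j,l}\leftarrow\text{Compress}(Q_{j,l-1}^2,m^2)$ for $l=1,\dots,L-1$.
     - (b) For each $i$ and each atom $y$ of $\widehat P_i^{[k']}$, set $R_{i,y}\leftarrow1$. For each $(j,l)$ such that $2^l$ occurs in the binary expansion of $y_j$, set $R_{i,y}\leftarrow\text{Compress}(R_{i,y}Q_{j,l},m^2)$.
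     - (c) For each $i$, set $\widehat P_i^{[k]}\leftarrow\text{Compress}\big(\sum_y(\widehat P_i^{[k']})_y\,R_{i,y},\ m\big)$.
2. Return $\widehat\nu:=\widehat P_1^{[N]}$. After an abort, return the point mass at $\mathbf 0$.

Step (b) makes a number of calls proportional to $m$. This is the reason for the larger threshold $m^2$.

### 3.3. Error analysis

There are at most $Nd$ calls to Compress with threshold $m$, and at most $2Nd^2Lm$ calls with threshold $m^2$. Each call receives at most $\sigma+4m^4$ atoms. Within a call, $s$ never increases, and it decreases whenever $t=-1$. Hence a call makes at most $L$ tosses for each value of $s$. The number of tosses and the number of prunings are thus both at most
$$W:=6Nd^2L^2m(\sigma+4m^4).$$
A toss made with $s$ atoms has $T=s/(1600d^3r)\ge4$. Since $\sum_{s>\bar s}s^{-2}\le1/\bar s$, every run satisfies
$$\sum_{\text{tosses}}T^{-2}\le V:=\frac{3Nd^2L^2(1600d^3r)^2}{m}. \tag{3.1}$$

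At any moment of a run, we define the *ideal law* $\nu^*$ as the output that we would obtain by making no further approximation. That is, we finish the current stage with Compress acting as the identity, and we carry out all later stages by exact composition. We denote the resulting pgfs by $P^{*[k]}$.

Initially $\nu^*=\nu$, and at the end of a run without abort $\nu^*=\widehat\nu$. At an abort we freeze $\nu^*$. Without compression, steps (a)–(c) compute $\widehat P^{[k']}\circ\widehat P^{[k'']}$ exactly, so $\nu^*$ changes only at tosses and prunings.

Moreover, $\nu^*$ is the output of a circuit in which the distribution $p$ under compression occurs as a gate, possibly many times, and all other gates are determined by the past. A toss therefore changes $\nu^*$ from $\Phi_0$ to $\Phi_{\pm1}$, and Lemma 2.6 applies. The circuit may be exponentially large, but it is used only in the analysis. It remains to control the prunings.

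**Lemma 3.4.** *The mean matrices of the $P^{*[k]}$ never increase during a run. Each pruning changes $\nu^*$ by at most $\tau:=2^{1-L}(2\Lambda)^N$ in total variation.*

*Proof.* A toss preserves the mean of $p$, and a pruning cannot increase it. The first claim follows from the chain rule.

Consider a pruning of $p$ during stage $k$. Unfolding the compositions of index larger than $k$ represents $\nu^*$ as the final population of a branching process in a varying environment. At most $2^N$ of its generations use $P^{*[k]}$. The populations just before and just after such a generation descend from the ancestor through a composition of at most $N$ of the pgfs $P^{*[1]},\dots,P^{*[N]}$. Their expected sizes are thus at most $\Lambda^N$.

In such a generation, each litter is a sum of independent draws prescribed by stage $k$. At most $2^L$ of these draws are from $p$. Over the whole process, the expected number of draws from $p$ is therefore at most $2^L(2\Lambda)^N$. The expected total number of individuals in these draws is at most $(2\Lambda)^N$.

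We realize the pruning by replacing some draws with $\mathbf 0$. The probability that some draw lies outside $B_L$ is at most $2^{-L}(2\Lambda)^N$. Each draw is affected by the rounding with probability at most $|B_L|\,2^{-(d+2)L}=2^{-2L}$, which contributes another $2^{-L}(2\Lambda)^N$. If no draw is affected, the final populations agree. ∎

*Proof of Theorem 3.3.* Lemma 3.4 gives (iii).

*Parameters.* Put $\eta:=\varepsilon/100$ and $\omega:=\eta\zeta$, and let
$$A:=\big\lceil\eta^{-2}\log\big(2d(L+1)/\eta\big)\big\rceil,\qquad H:=d(L+1)A,$$
$$\mathcal U:=\big\{(1+\eta)^{-a}:a=0,1,\dots,\lceil2\eta^{-1}\log(\Lambda/\omega)\rceil\big\}^d.$$
For each $L$, we choose $m\ge6400d^3r$ so that
$$32(2H+3)^4V\le\eta,\qquad2\,|\mathcal U|\,e^{-\eta^2/(2V)}\le\eta. \tag{3.2}$$
By (3.1), we can take $m$, and hence $W$, polynomial in $L$, $\sigma$, $\log(\Lambda/\zeta)$ and $1/\varepsilon$. Since $\tau$ decays exponentially in $L$, some $L=O(N\log(2\Lambda)+\log(\sigma/\omega))$ satisfies
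$$2W\tau\le\eta\,\omega. \tag{3.3}$$
All numbers in the algorithm have polynomially many digits, so the running time is as claimed.

The probability of an abort is at most $W2^{-L}\le\eta$. One pruning changes $\ell_x(\nu^*)$ and $\psi_\phi(\nu^*)$ by at most $2\tau/\omega$. By (3.3), all prunings together change each of them by at most $\eta$.

*Proof of (ii).* Fix $x$. By Lemma 2.6, a toss changes $\ell_x(\nu^*)$ by a drift of modulus at most $T^{-2}$, plus a fair sign times a predictable number of modulus at most $T^{-1}$. The drifts contribute at most $V\le\eta$ in modulus. By (3.1) and the Azuma–Hoeffding inequality with predictable step sizes, the sum of the signed terms exceeds $\eta$ in modulus with probability at most $2e^{-\eta^2/(2V)}$. By (3.2), there is an event $\mathcal E$ of probability at least $1-2\eta$ on which no abort occurs and
$$|\ell_{\mathbf 1-u}(\widehat\nu)-\ell_{\mathbf 1-u}(\nu)|\le3\eta\qquad\text{for all }u\in\mathcal U. \tag{3.4}$$

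Let $F(u):=1-\nu(\mathbf 1-u)$, and define $\widehat F$ from $\widehat\nu$ in the same way. The gradient of $F$ is nonnegative and nonincreasing, and its entries sum to at most $\Lambda$. Also $\nabla F(u)\cdot u\le F(u)$, since the two sides are the probabilities of exactly one mark and of at least one mark.

Round $u\in[0,1]^d$ up to $u'\in\mathcal U$. Then $\mathbf 0\le u'-u\le\eta u+(\omega/\Lambda)\mathbf 1$, and so
$$F(u)\le F(u')\le(1+\eta)F(u)+\omega .$$
The same holds for $\widehat F$, by (iii). With (3.4) we obtain $\widehat F\le(1+5\eta)F+3\omega$, and the same inequality with $F$ and $\widehat F$ exchanged. Hence, on $\mathcal E$,
$$|\widehat F(u)-F(u)|\le5\eta F(u)+3\omega\qquad\text{for all }u\in[0,1]^d. \tag{3.5}$$
This proves (ii).

*Proof of (i).* Let $Y$ have law $\nu^+$, let $\widehat Y$ be a draw from $\widehat\nu^+$, and let $\phi$ be a test of order $H$. By Lemma 2.6 and (3.1)–(3.3), the final ideal law satisfies $|\mathbb E\,\psi_\phi(\nu^*)-\psi_\phi(\nu)|\le2\eta$.

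Since $F(\mathbf 1)\ge\zeta$, we have $|\psi_\phi(\nu)-\mathbb E\phi(Y)|\le\eta$. On $\mathcal E$, inequality (3.5) gives $\widehat F(\mathbf 1)\ge\zeta/2$, so $\psi_\phi(\widehat\nu)$ is within $2\eta$ of the mean of $\phi$ under $\widehat\nu^+$. The complement of $\mathcal E$ contributes at most $2\eta$. Therefore
$$|\mathbb E\phi(\widehat Y)-\mathbb E\phi(Y)|\le7\eta. \tag{3.6}$$

We apply this to the following $H$ bits. For each type $j$ and each $l=0,\dots,L$, we take $A$ bits with success probability $\exp(-z_j/2^l)$. By (3.6), the strings generated from $Y$ and from $\widehat Y$ are within $7\eta$ in total variation. We can thus couple $Y$, $\widehat Y$ and their strings so that the strings agree with probability at least $1-7\eta$.

By Hoeffding's inequality, for each of the two strings, all $d(L+1)$ empirical frequencies are within $\eta$ of their conditional means with probability at least $1-\eta$. Hence, with probability at least $1-9\eta$,
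$$\big|e^{-Y_j/2^l}-e^{-\widehat Y_j/2^l}\big|\le2\eta\qquad\text{for all }j\text{ and }l. \tag{3.7}$$

Let $a\le a'$ be the numbers $Y_j,\widehat Y_j$ in increasing order. Then $a<2^L$, because $\widehat Y\in B_L$. If $a=0<a'$, then (3.7) fails for $l=0$. If $a\ge1$ and $a'>(1+\varepsilon)a$, choose $l$ with $a/2^l\in(\frac12,1]$. The left-hand side of (3.7) is then at least $e^{-1}(1-e^{-\varepsilon/2})>\varepsilon/11>2\eta$. So (3.7) implies $a'\le(1+\varepsilon)a$ for every $j$, which proves (i). ∎

### 3.4. Application to the quasi-stationary distribution

We need a generation at which the process is close to equilibrium, while its survival probability still has polynomially many digits. Starting from the left Perron–Frobenius eigenvector provides one, whatever the other eigenvalues are.

Assume the hypotheses of Theorem 1.2. Let $v>\mathbf 0$ satisfy $v^\top M=\rho v^\top$ and $v\cdot\mathbf 1=1$, and let $v_{\min}$ be its smallest entry. Let $\beta\ge1$ bound the second moments of the total litter sizes, and let
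$$\Gamma\ge\frac{\beta}{v_{\min}^2\,\rho\,(1-\rho)} .$$
Let $\nu_n$ be the law of $Z_n$ for one ancestor whose type has law $v$. Put $a_n(u):=\rho^{-n}\big(1-\nu_n(\mathbf 1-u)\big)$, so that $a_0(u)=v\cdot u$. The following quantitative version of the classical convergence argument is proved in the appendix.

**Lemma 3.5.** *For $u\in[0,1]^d$, the sequence $a_n(u)$ decreases to a limit $a(u)$, and*
$$0\le a_n(u)-a(u)\le\Gamma\rho^n(v\cdot u)^2,\qquad a(u)\ge\frac{v\cdot u}{4\Gamma},\qquad1-G(\mathbf 1-u)=\frac{a(u)}{a(\mathbf 1)} .$$
*Moreover, $\nu_n^+$ and $g$ are within $8\Gamma^2\rho^n$ in total variation.*

*Proof of Theorem 1.1.* The entries of $M$ have a common denominator $q\le2^\sigma$. Irreducibility gives $\rho\ge1/q$. Since $v_j\ge v_iM_{ij}$, it also gives $v_{\min}\ge q^{-d}/d$. Furthermore,
$$q^{-d}\le|\det(I-M)|\le2^{d-1}(1-\rho).$$
We can therefore take for $\Gamma$ an explicit integer with polynomially many digits. The number $\rho$ is a simple root of the characteristic polynomial, and $\rho$ and $v$ can be computed to any polynomial number of digits in polynomial time.

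Let $\eta$ be a small absolute constant times $\varepsilon$, and let $\theta:=\eta/\Gamma^2\le\rho$. The constants in $O(\eta)$ below are absolute. We compute a power of two $n$ with $\theta^3\le\rho^n\le\theta$, and we note that $\log n$ is polynomially bounded. We also compute a rational probability vector $\tilde v$ with $(1-\eta)v\le\tilde v\le(1+\eta)v$.

Consider the scheme that squares $P$ until it reaches $P_n$, and then precedes it with one generation that selects a type according to $\tilde v$. The weights of its law $\nu$ are within factors $1\pm\eta$ of those of $\nu_n$. Since $v^\top M^t\mathbf 1\le1$ for all $t$, its mean matrices have norm at most $1/v_{\min}\le\Gamma$. We apply Theorem 3.3 with accuracy $\eta$, with $\Lambda:=\Gamma$ and with $\zeta:=\eta\theta^3/(8\Gamma^2)$, and we set $\widehat g:=\widehat\nu^+$.

By Lemma 3.5,
$$1-\nu(\mathbf 1-u)\ge\zeta\qquad\text{whenever }v\cdot u\ge\eta/\Gamma, \tag{3.8}$$
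and in particular for $u=\mathbf 1$. The same lemma shows that $\nu^+$ is within $O(\eta)$ of $g$ in total variation. Thus (i) follows from Theorem 3.3(i).

For (ii), we work on the event in Theorem 3.3(ii), and we put $\widehat F(u):=1-\widehat\nu(\mathbf 1-u)$. Since $1-\widehat G(\mathbf 1-u)=\widehat F(u)/\widehat F(\mathbf 1)$, it is enough to show that
$$\widehat F(u)=(1+O(\eta))\,\rho^na(u)\qquad\text{for all }u\in[0,1]^d. \tag{3.9}$$
Lemma 3.5 gives $a\le a_n\le(1+4\eta)a$. Together with (3.8), this proves (3.9) when $v\cdot u\ge\eta/\Gamma$.

When $v\cdot u\le\eta/\Gamma$, the lemma with $n=0$ gives $a(u)=(1+O(\eta))\,v\cdot u$. Write such a vector $u\neq\mathbf 0$ as $tu'$, with $t\le1$ and $v\cdot u'=\eta/\Gamma$. Then $u'\in[0,1]^d$. Concavity of $\widehat F$ along rays and Theorem 3.3(iii) give
$$(1-O(\eta))\,\rho^n\,v\cdot u\le t\widehat F(u')\le\widehat F(u)\le\tilde v^\top M^nu\le(1+\eta)\,\rho^n\,v\cdot u .$$
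This proves (3.9) in the remaining case. ∎

**Remark 3.6.** The polynomial $\widehat G$ is a positive combination of at most $m$ monomials. It is therefore a separable approximation of $G$ whose rank is polynomial in $\sigma$ and $1/\varepsilon$. Statement (i) concerns one draw per run, and independent samples require independent runs.

## 4. Transient distributions and continuous time

Theorem 3.3 assumes neither subcriticality nor irreducibility. We record two consequences.

### 4.1. Arbitrary Galton–Watson processes

**Corollary 4.1.** *Let an explicit GW process, an initial population $z$ and generations $n_1<\dots<n_k$ be given in binary, with $\sigma$ bits in total. Let $\Lambda\ge\max_{0\le t\le n_k}\|M^t\|$ be given.*

*(i) One can sample from a law that is $\varepsilon$-close to that of $(Z_{n_1},\dots,Z_{n_k})$, in time polynomial in $\sigma$, $\log\Lambda$ and $1/\varepsilon$.*

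*(ii) If $\mathbb P(Z_{n_k}\ne\mathbf 0)\ge\zeta$, then this probability can be estimated with relative error $\varepsilon$ and confidence $1-\varepsilon$, in time polynomial in the same quantities and $\log(1/\zeta)$.*

*If $\rho\le1$, one can take $\log\Lambda$ polynomial in $\sigma$.*

*Proof.* For (i), we add $kd$ record types and one marker type. Each individual of a new type always has exactly one child, of its own type. A first generation creates $z$ and one marker, so that the population is never zero. After generation $n_h$ we insert a step in which every individual is kept, and each individual of an original type $j$ also produces a record of type $(h,j)$.

Repeated squaring gives a scheme of polynomial size, with mean matrices of norm at most $(k+2)(|z|+1)\Lambda$. We apply Theorem 3.3(i) with $\zeta=1/2$ and read the records.

For (ii), we omit the new types and apply Theorem 3.3(ii) at $x=\mathbf 0$, with accuracy $\varepsilon/2$. If $\rho\le1$, the Schur form of $M$ gives $\|M^t\|\le\sqrt d\,(1+t\sqrt d\,\|M\|)^d$. ∎

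For a supercritical process, $\log\Lambda$ is of the order of the number of digits of the largest expected population descending from one individual.

### 4.2. Markov branching processes

Suppose now that an individual of type $i$ is replaced at rate $\alpha_i$ by a litter with explicit pgf $f_i$. The rates are positive rationals written in binary, so they may differ by exponential factors. Let $e^{t\Omega}$ be the mean matrix at time $t$.

**Corollary 4.2.** *For such a process the following statements hold.*

*(i) Let an initial population $z$, a rational time $t$ and a bound $\Lambda\ge\sup_{0\le t'\le t}\|e^{t'\Omega}\|$ be given in binary. One can sample from a law that is $\varepsilon$-close to that of $Z_t$, in time polynomial in the input size and $1/\varepsilon$.*

*(ii) If $\Omega$ is irreducible and its dominant eigenvalue is negative, then one can sample from a law that is $\varepsilon$-close to the Yaglom limit, in time polynomial in the size of the process and $1/\varepsilon$.*

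*Proof.* Let $\alpha:=\max_i\alpha_i$, and let $C\ge1$ bound the litter sizes. For $h=t/2^k\le1/\alpha$, consider the GW process with
$$P_i(x)=(1-h\alpha_i)x_i+h\alpha_if_i(x).$$
In continuous time, the family of one individual has a first event before time $h$ with probability within $(\alpha h)^2$ of $h\alpha_i$. It has two events with probability at most $C(\alpha h)^2$. Its law at time $h$ is thus within $2C\alpha^2h^2$ of $P_i$ in total variation.

We couple the two processes individual by individual until the first discrepancy. At time $t$ they differ with probability at most $2C\alpha^2h\,t\,|z|\Lambda$. If $h\|\Omega\|\le1$ and $2th\Lambda\|\Omega\|^2\le1$, then induction on the telescoping sum for $(I+h\Omega)^n-e^{nh\Omega}$ gives $\|(I+h\Omega)^n\|\le2\Lambda$ for $n\le2^k$. A polynomial $k$ therefore suffices, and (i) follows from Corollary 4.1.

For (ii), we apply Lemma 3.5 to the process observed at multiples of $t_0:=1/(3\alpha C^2)$, which has the same Yaglom limit. Since $\frac{d}{dt}\mathbb E|Z_t|^2\le3\alpha C^2\,\mathbb E|Z_t|^2$, we may take $\beta=e$. Let $-\gamma$ be the dominant eigenvalue of $\Omega$, so that $\rho=e^{-\gamma t_0}\ge e^{-1}$. The bounds in the proof of Theorem 1.1, applied to the nonnegative rational matrix $I+\Omega/\alpha$, show that $\log(\alpha/\gamma)$ and $\log(1/v_{\min})$ are polynomially bounded. Hence so is $\log\Gamma$.

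We choose $n$ and $\tilde v$ as in that proof, and we set $t:=nt_0$ and $\Lambda:=\Gamma$. The probability of survival to time $t$ is at least $\theta^3/(8\Gamma)$. A polynomial $k$ makes the discretization error smaller than $\eta$ times this number. The conditioned discrete law is then within $O(\eta)$ of $g$ in total variation, and Theorem 3.3(i) applies. ∎

## 5. Conclusions

We have shown that, for explicit offspring distributions, neither the number of types nor the distance from criticality prevents approximate sampling of the Yaglom limit in polynomial time. The reason is that a perturbation which is small compared with the nonlinearity of a pgf stays small under any number of compositions. Conserving a few dyadic statistics produces such perturbations.

The degree of our polynomial bound is large, and we have not implemented the algorithm. For one or two types away from criticality, the method of [11] remains the practical way to obtain many digits. We leave open whether the Yaglom limit can also be sampled in polynomial time with a small error in total variation.

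## 6. Appendix

### 6.1. Proof of Lemma 2.4

Fix $u$ and $\xi$. For an atom $y$, let $K_j\sim\mathrm{Bin}(y_j,u_j)$ be independent, and put $b_y:=\mathbb P(|K|\ge2)$. Then $b_p(u)=\sum_yp_yb_y$.

*Removing the linear part.* Let
$$J(y):=\{j:\ y_j\ge1,\ 2^{\lambda(y_j)-1}u_j\le1\},$$
so that $y_ju_j\le2$ for $j\in J(y)$. Define
$$\Delta_y:=(\mathbf 1-u+u\xi)^y-1-\sum_{j\in J(y)}y_ju_j(\xi_j-1).$$
Whether $j$ belongs to $J(y)$ depends on $y$ only through $\lambda(y_j)$. Hence (2.1) gives $\delta(\mathbf 1-u+u\xi)=\sum_y\delta_y\Delta_y$. We claim that
$$|\Delta_y|\le40\,d\,b_y. \tag{6.1}$$

Suppose first that $y_j\ge1$ for some $j\notin J(y)$. Then $y_ju_j>1$, so $y_j\ge2$ and
$$b_y\ge\mathbb P\big(\mathrm{Bin}(y_j,1/y_j)\ge2\big)\ge1-e^{-1}-\tfrac12>\tfrac18 .$$
Since $|\Delta_y|\le2+3d\le5d$, the claim holds in this case.

Otherwise $\mathbb E|K|\le2d$ and
$$\Delta_y=\mathbb E\Big[\xi^K-1-\sum_jK_j(\xi_j-1)\Big].$$
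The expression in brackets vanishes when $|K|\le1$, and its modulus is at most $2+\frac32|K|$ in general. Revealing the children one at a time, until the second mark appears, shows that $\mathbb E[\,|K|\,;|K|\ge2\,]\le(2+\mathbb E|K|)\,b_y$. Hence $|\Delta_y|\le(5+3d)\,b_y$, and (6.1) follows.

*The atom $w$.* The event $\{|K|\ge2\}$ is the union of the events $E_{jj}:=\{K_j\ge2\}$ and $E_{jk}:=\{K_j\ge1,K_k\ge1\}$ for $j<k$. Fix $j\le k$, and let $\pi_y$ be the probability of $E_{jk}$ for the atom $y$. Let $\mathcal C$ be the set of $y\in S$ with $\lambda(y_j)=\lambda(w_j)$ and $\lambda(y_k)=\lambda(w_k)$.

For $h\le a\le a'$, selecting $a$ out of $a'$ trials uniformly at random gives
$$\mathbb P\big(\mathrm{Bin}(a,u_j)\ge h\big)\ge\binom ah\binom{a'}h^{-1}\,\mathbb P\big(\mathrm{Bin}(a',u_j)\ge h\big).$$
If $\lambda(a)=\lambda(a')$, then $a'\le2a-1$. The ratio of binomial coefficients is then at least $1/2$ for $h=1$, and at least $1/4$ for $h=2$. Whether $a\ge h$ depends only on $\lambda(a)$ for these values of $h$, and binomial tails increase with the number of trials. Consequently $\pi_w\le4\pi_y$ for all $y\in\mathcal C$.

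By (2.1),
$$p_w=-\sum_{y\in\mathcal C\setminus\{w\}}\delta_y\le\kappa\sum_{y\in\mathcal C}p_y .$$
Therefore $p_w\pi_w\le4\kappa\sum_{y\in\mathcal C}p_y\pi_y\le4\kappa\,b_p(u)$. Summing over the pairs $j\le k$ gives $p_wb_w\le4d^2\kappa\,b_p(u)$.

The other atoms contribute at most $\kappa\,b_p(u)$ to $\sum_y|\delta_y|b_y$. This sum is thus at most $5d^2\kappa\,b_p(u)$, and (6.1) completes the proof. ∎

### 6.2. Proof of Lemma 2.6

By (2.2), the function
$$t\mapsto\log\frac{1-\Phi_t(x)+\omega}{1-\Phi_0(x)+\omega}$$
is analytic on $|t|\le T$, has modulus at most $\log2<1$, and vanishes at $0$. The first two bounds follow from the Schwarz lemma, applied to this function and to its even part, which has a double zero at $0$.

Expanding the probabilities of the strings of bits gives $\phi(z)=\sum_\alpha a_\alpha x_\alpha^z$, with $x_\alpha\in[0,1]^d$ and $\sum_\alpha|a_\alpha|\le3^H$. Hence $\psi_\phi(\Phi_t)$ extends to complex $t$ as
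$$\psi(t):=\sum_\alpha a_\alpha\,\frac{\Phi_t(x_\alpha)-\Phi_t(\mathbf 0)}{1-\Phi_t(\mathbf 0)+\omega}.$$
Put $c:=1-\Phi_0(\mathbf 0)$, so that $0\le1-\Phi_0(x_\alpha)\le c$. For $|t|\le T$, inequality (2.2) shows that each numerator has modulus at most $3c$, and that the denominator has modulus at least $c/2+\omega$. Thus $\psi$ is analytic on this disc, with $|\psi|\le6\cdot3^H\le2^D$, where $D:=2H+3$. On the real segment $[-1,T]$ we have the much better bound $0\le\psi\le1$, because $\Phi_t$ is a pgf there.

Let $q$ be the Taylor polynomial of $\psi$ at $0$ of degree $D$. Cauchy's estimates give $|\psi-q|\le1$ for $|t|\le T/2$. In particular $|q|\le2$ on $[-1,T/2]$.

Markov's inequality [5] states that a real polynomial $q$ of degree at most $D$ satisfies $\max_I|q'|\le2D^2|I|^{-1}\max_I|q|$ on every interval $I$. Applying it twice gives $|q''|\le32D^4/T^2$ on $[-1,T/2]$. Cauchy's estimate on discs of radius $T/4$ gives $|(\psi-q)''|\le32/T^2$ on $[-1,1]$. Hence $|\psi''|\le64D^4/T^2$ on $[-1,1]$, and the last bound follows from Taylor's formula. ∎

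### 6.3. Proof of Lemma 3.5

Let $u_n:=\mathbf 1-P_n(\mathbf 1-u)$, so that $a_n(u)=\rho^{-n}\,v\cdot u_n$. The Bonferroni inequalities give
$$Mu_n-\beta\|u_n\|^2\,\mathbf 1\le u_{n+1}\le Mu_n .$$
Thus $a_n(u)$ is nonincreasing, and $\|u_n\|\le\rho^n(v\cdot u)/v_{\min}$. It follows that
$$0\le a_n(u)-a_{n+1}(u)\le\beta\rho^{n-1}(v\cdot u)^2/v_{\min}^2 .$$
Summing this inequality gives the first claim.

The limit $a$ is nondecreasing in $u$. The first claim with $n=0$ therefore yields
$$a(u)\ge a\Big(\frac u{2\Gamma}\Big)\ge\frac{v\cdot u}{2\Gamma}-\frac{(v\cdot u)^2}{4\Gamma}\ge\frac{v\cdot u}{4\Gamma}.$$
Since $1-\nu_n^+(\mathbf 1-u)=a_n(u)/a_n(\mathbf 1)$, Theorem 1.2 gives the formula for $G$. Letting $u\to\mathbf 0$ in that formula shows that $g$ has mean $v/a(\mathbf 1)$.

Now start the process from $g$, and let $X$ be the number of ancestors that have descendants in generation $n$. For $E\subseteq\mathbb N^d\setminus\{\mathbf 0\}$, equation (1.1) gives $\mathbb P(Z_n\in E)=\rho^ng(E)$. The expected number of ancestors whose own family in generation $n$ lies in $E$ is
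$$\nu_n(E)/a(\mathbf 1)=\nu_n^+(E)\,\mathbb EX .$$
Both quantities are at least $\mathbb P(X=1,\ Z_n\in E)$. Moreover,
$$\mathbb P(X\ge1)=\rho^n,\qquad\mathbb EX=\rho^n\frac{a_n(\mathbf 1)}{a(\mathbf 1)}=\rho^n(1+e_n),\qquad0\le e_n\le4\Gamma^2\rho^n .$$
Hence $g$ and $\nu_n^+$ both dominate the measure $\mathbb P(X=1,\ Z_n\in\cdot\,)/\mathbb EX$. Since $\mathbb P(X=1)\ge2\,\mathbb P(X\ge1)-\mathbb EX$, this measure has mass at least $(1-e_n)/(1+e_n)\ge1-2e_n$. The total variation distance is therefore at most $2e_n\le8\Gamma^2\rho^n$. ∎

## References

[1] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, and S. Vadhan, *High-precision estimation of random walks in small space*, in Proc. FOCS, 2020.

[2] A. Asselah, P. A. Ferrari, P. Groisman, and M. Jonckheere, *Fleming–Viot selects the minimal quasi-stationary distribution: The Galton–Watson case*, arXiv:1206.6114.

[3] K. B. Athreya and P. E. Ney, *Branching Processes*, Springer, 1972.

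[4] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008).

[5] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[6] J.-C. Deville and Y. Tillé, *Efficient balanced sampling: The cube method*, Biometrika, 91 (2004).

[7] K. Etessami, A. Stewart, and M. Yannakakis, *Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars*, in Proc. STOC, 2012; arXiv:1201.2374.

[8] P. Flajolet and G. N. Martin, *Probabilistic counting algorithms for data base applications*, J. Comput. System Sci., 31 (1985).

[9] A. Gonoskov, *Agnostic conservative down-sampling for optimizing statistical representations and PIC simulations*, arXiv:1607.03755.

[10] T. E. Harris, *The Theory of Branching Processes*, Springer, 1963.

[11] S. Hautphenne and S. Massei, *A low-rank technique for computing the quasi-stationary distribution of subcritical Galton–Watson processes*, arXiv:1901.10375.

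[12] C. Litterer and T. Lyons, *High order recombination and an application to cubature on Wiener space*, Ann. Appl. Probab., 22 (2012).

[13] X. G. Luo, J. Kuipers, and N. Beerenwinkel, *Numerical approximations of population size distributions for multi-type branching processes*, arXiv:2609.07526.

[14] N. Nisan and M. Szegedy, *On the degree of Boolean functions as real polynomials*, Comput. Complexity, 4 (1994).

[15] R. Peng and D. A. Spielman, *An efficient parallel solver for SDD linear systems*, in Proc. STOC, 2014.

[16] H. Peters and G. Regts, *On a conjecture of Sokal concerning roots of the independence polynomial*, Michigan Math. J., 68 (2019).

[17] J. Petrack and D. Doty, *Exactly simulating stochastic chemical reaction networks in sub-constant time per reaction*, arXiv:2508.04079.

[18] D. Soloveichik, *Robust stochastic chemical reaction networks and bounded tau-leaping*, arXiv:0803.1030.
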